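# How Many Instances Are Needed to Test the Number of Groups of a Categorical Attribute?

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping methods partition the $I$ values of a categorical attribute so that the values of a group share the same distribution over $J$ classes. We ask how many independent instances are needed to decide whether $K$ groups are exactly sufficient, or whether every grouping into $K$ groups has an $\ell_1$ error of at least $\varepsilon$. For every fixed $K\ge2$, all $I>K$, all $J\ge2$ and all $\varepsilon$ below a constant depending on $K$, we prove that the answer is

$$\frac{\sqrt{IJ}}{\varepsilon^2}+\frac{I^{2/3}J^{1/3}+I^{1/3}J^{2/3}}{\varepsilon^{4/3}}+\frac{I^{1-1/(2K)}}{\varepsilon^2}+\frac{I^{1-1/(4K-1)}}{\varepsilon^{1+1/(4K-1)}},$$

up to factors that depend only on $K$. Nothing is assumed about the frequencies of the values or of the classes. The first two terms are the known cost of independence testing, which is the case $K=1$. For fixed $K$, $J$ and $\varepsilon$, the bound is sublinear in $I$, so the number of groups can be tested when almost all the values are absent from the data.

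**Keywords:** data preparation, grouping, model selection, distribution testing, sample complexity

## 1 Introduction

Attributes such as postal codes or product identifiers take so many values that most of them occur only a few times in a data set. Before a classifier is trained, these values are usually merged into a few groups with similar class distributions. The central decision is the number of groups. Too few groups discard information, and too many reproduce the noise of the sample.

CHAID (Kass, 1980) makes this decision with local chi-square tests. The MODL method of Boullé (2005) selects the most probable partition under a hierarchical prior. On artificial data with eight true groups, Boullé observes that MODL finds eight groups, then four, then one, as the number of values increases. He attributes the first drop to the values becoming too rare for the eight distributions to be told apart. This raises a question that does not depend on the method: how much data does it take to know the number of groups? Guarantees for recovering the partition itself, such as those of Behdin et al. (2026), address a more demanding task.

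The answer is known for one group, where the question is whether the attribute and the class are independent. After the work of Batu et al. (2001) and Levi, Ron and Rubinfeld (2013), its sample complexity was determined by Diakonikolas and Kane (2016). Levi, Ron and Rubinfeld also introduced the problem of testing whether a collection of distributions forms $K$ clusters. Their test chooses which distributions to sample, and they left open the case of random sampling with $K>1$, which is the setting of supervised learning.

A second line of work concerns mixture models. Lindsay (1989) detects the number of components through moment matrices. Rabani, Schulman and Swamy (2014) learn a mixture of $K$ discrete distributions from batches of $2K-1$ observations, by a spectral reduction followed by a method of moments. Vandermeulen and Scott (2019) show that batches of size $2K$ determine such a mixture among all finite mixtures. In these works all the batches have one given size. For a categorical attribute, the batch sizes are random, unequal and governed by unknown frequencies.

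In this paper, we determine the sample complexity of testing for exact groupings, for every fixed $K$, simultaneously in $I$, $J$ and $\varepsilon$ and with no logarithmic gap. To our knowledge, matching bounds were not known for any $K\ge2$. The cost is that of an independence test, plus two terms that do not involve the number of classes.

Section 2 states the results and describes the test. Section 3 applies them to the artificial patterns of Boullé (2005), and Section 4 concludes. The proofs are in Appendix A.

## 2 Testing the Number of Groups

In this section, we illustrate the problem, define it, state its sample complexity and construct an optimal test.

### 2.1 Presentation

Consider two classes and equiprobable values, and draw the probability of the first class independently for each value. For a first attribute, this probability is $1/2\pm\sqrt2/8$, with equal chances. For a second one, it is $1/4$, $1/2$ or $3/4$, with chances $1/4$, $1/2$ and $1/4$. The first attribute has two groups and the second has three.

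The two laws have the same first three moments. A value observed at most three times therefore cannot help to tell the attributes apart. Among $n\le I$ instances, about $n^4/I^3$ values are observed four times, which suggests a threshold at $n\approx I^{3/4}$. Unequal frequencies make the problem harder, because frequent values can mask the rare informative ones. The threshold then moves to $I^{6/7}$.

### 2.2 Definition of the Problem

**Notations:**

- $I$, $J$: numbers of values and of classes
- $P=(P_{ij})$: joint distribution of the value and the class
- $P_i$: row $i$ of $P$
- $p_i$, $q_j$: row and column totals of $P$
- $\theta_i=P_i/p_i$: class distribution of value $i$

Values and classes of probability zero are ignored wherever we divide by their probability. We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ that depends only on $K$, unless stated otherwise.

**Definition 1:** The *number of groups* $K^*(P)$ is the number of distinct vectors $\theta_i$. The *error of the best grouping into $K$ groups* is

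$$d_K(P)=\min_{c_1,\dots,c_K}\ \sum_i p_i\min_k\|\theta_i-c_k\|_1,$$

where the $c_k$ are class distributions. The table $P$ is *$\varepsilon$-separated* if $K^*=1$ or $d_{K^*-1}(P)\ge\varepsilon$.

Thus $d_K(P)=0$ if and only if $K^*\le K$. By Pinsker's inequality, every grouping into $K$ groups loses at least $d_K(P)^2/2$ nats of information about the class.

**Definition 2:** The *sample complexity* $n^*(I,J,K,\varepsilon)$ is the least number of independent instances for which some test accepts every $P$ with $K^*\le K$ and rejects every $P$ with $d_K(P)\ge\varepsilon$, in each case with probability at least $2/3$.

### 2.3 Evaluation of the Sample Complexity

Let

$$N_0=\frac{\sqrt{IJ}}{\varepsilon^2}+\frac{I^{2/3}J^{1/3}+I^{1/3}J^{2/3}}{\varepsilon^{4/3}},\qquad N_1=\frac{I^{1-1/(2K)}}{\varepsilon^2},\qquad N_2=\frac{I^{1-1/(4K-1)}}{\varepsilon^{1+1/(4K-1)}},$$

and $N=N_0+N_1+N_2$. Throughout, $0<\varepsilon\le1$, and $\varepsilon_K>0$ and $I_K$ are constants that depend only on $K$.

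**Theorem 1:** *Let $K\ge2$, $I>K$ and $J\ge2$. Then $n^*\lesssim N$. If $\varepsilon\le\varepsilon_K$, then also $n^*\gtrsim N$.*

The next theorem turns the test into a count. It also shows that $N_1$ and $N_2$ are needed even when the only alternative is one more group.

**Theorem 2:** *Let $K\ge2$.*

*(a) For $0<\delta\le1/3$, a number of instances $\lesssim N\log(1/\delta)$ suffices to compute $\hat K\in\{1,\dots,K+1\}$ with the following guarantee. With probability at least $1-\delta$, we have $\hat K\le K^*$, and $d_{\hat K}(P)<\varepsilon$ whenever $\hat K\le K$. On this event, $\hat K=K^*$ if $P$ is $\varepsilon$-separated with at most $K+1$ groups.*

*(b) Let $I\ge I_K$, $J\ge2$ and $\varepsilon\le\varepsilon_K$. Distinguishing $\varepsilon$-separated tables with $K$ groups from $\varepsilon$-separated tables with $K+1$ groups, with probability $2/3$, requires $\gtrsim N_1+N_2$ instances. If the values are known to be equiprobable, it still requires $\gtrsim N_1$ instances.*

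**Theorem 3:** *Let $K\ge2$, $J\ge2$, $I\ge I_K$ and $\varepsilon\le\varepsilon_K$. If the values are known to be equiprobable, the sample complexity is $N_1$, up to factors depending only on $K$ and $J$.*

A table with $K$ groups has rank at most $K$. The last theorem shows that this weaker property can be tested without the two additional terms.

**Theorem 4:** *For $K\ge1$, a number of instances $\lesssim N_0$ suffices to distinguish, with probability $2/3$, the tables of rank at most $K$ from those at entrywise $\ell_1$ distance at least $\varepsilon$ from every real matrix of rank at most $K$.*

### 2.4 Construction of an Optimal Test

A *Poisson sample of size $n$* is a table $X$ of independent Poisson counts with means $nP_{ij}$. Each sample mentioned below is drawn independently of the previous ones.

Positive *class weights* $\nu$ define on $\mathbb R^J$ the inner product $\langle a,b\rangle=\sum_j a_jb_j/\nu_j$, with norm $|a|$. Distances, singular vectors and projections $\Pi_S$ onto subspaces $S$ refer to the current weights. Increasing the weights decreases the norm, and

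$$\|a\|_1\le\Big(\sum_j\nu_j\Big)^{1/2}|a|.\tag{1}$$

*Value weights of size $m$* are $u_i=(1+a_i)/I$, where the $a_i$ are the row totals of a Poisson sample of size $m$. This is a weighted form of the flattening of Diakonikolas and Kane (2016).

Given $S$, a Poisson sample $X$ of size $n$ yields the *profiles* $x_i=\Pi_SX_i/n$, with means $z_i=\Pi_SP_i$. For a subspace $R\subset S$, we define its *energy* and, from two independent families of profiles $x$ and $y$, an unbiased estimate of it:

$$\rho(R)=\sum_i\frac{|\Pi_RP_i|^2}{u_i},\qquad \hat\rho(R)=\sum_i\frac{\langle\Pi_Rx_i,\Pi_Ry_i\rangle}{u_i}.$$

The thresholds $A_1,\dots,A_4$ below are sufficiently large constants, fixed in the proofs.

#### 2.4.1 Dimension Halving

Assume that $J\le m:=\min(n,I)$, and put

$$\Delta=\frac In\sqrt{\frac Jm}.$$

We look for a subspace of bounded dimension that is close to the rows of $P$. On sparse data, the leading singular vectors may be pure noise. We therefore keep half of the directions, check that little energy was discarded, and start again. The class weights are adjusted at each round by a change of density in the manner of Lewis (1978). This makes the noise decrease geometrically, so the sample sizes can decrease too. Recursion on half of the principal components was used for a different problem by Lai, Rao and Vempala (2016).

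**Halving algorithm:**

- Initialization
  - Set $S=\mathbb R^J$ and $\nu_j=(1+b_j)/J$, where the $b_j$ are the column totals of a Poisson sample of size $J$.
  - Draw value weights of size $m$ and two samples of size $n$. Reject if $\hat\rho(S)>A_1I/m$.
- Round $t=0,1,\dots$, as long as $D:=J2^{-t}\ge8K$. Put $\eta=\eta_t=2^{-t/16}$ and $k=\lfloor D/4\rfloor$.
  1. Add a total weight $\eta$ to $\nu$ so that $|\Pi_Se_j|^2\le D/\eta$ for each canonical basis vector $e_j$ (Lemma 2).
  2. Draw value weights $u=u^{(t)}$ of size $\eta m$, and profiles $x,y$ from two samples of size $\eta n$.
  3. Let $R$ be the orthogonal complement in $S$ of the first $k$ right singular vectors of the map $a\mapsto(\langle x_i,a\rangle)_i$, from $S$ to Euclidean $\mathbb R^I$.
  4. Let $R'$ be the orthogonal complement in $R$ of the first $k$ right singular vectors of the form $\hat G(a,b)=\sum_i\langle x_i,a\rangle\langle y_i,b\rangle/u_i$ on $R\times R$.
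  5. Compute $\hat\rho(R')$ with the same weights and two new samples of size $\eta n$. Reject if it exceeds $A_2\Delta\eta^4$. Otherwise replace $S$ by the orthogonal complement of $R'$ in $S$.
- Output
  - Add a total weight $1$ to $\nu$ so that $|\Pi_Se_j|^2\le8K$ for all $j$ (Lemma 2).
  - Return $S$, $\nu$ and the weights $w_i=1/I+\sum_t\eta_t^2u_i^{(t)}$.

In steps 3 and 4, the complement is $\{0\}$ if the space has dimension at most $k$. A round leaves $\dim S\le2k\le D/2$, so the output has dimension less than $8K$. Since $\sum_t\eta_t<\infty$, the total size of the samples is $\lesssim n$.

**Proposition 1:** *For every $P$, the following holds with probability at least $0.95$. The algorithm does not reject if $\operatorname{rank}P\le K$, and whenever it does not reject,*

$$\sum_j\nu_j\lesssim1,\qquad\sum_iw_i\lesssim1,\qquad\sum_i\frac{\operatorname{dist}(P_i,S)^2}{w_i}\lesssim\Delta.\tag{2}$$

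#### 2.4.2 The Subspace Test

Let $\mathcal T$ be any family of subspaces of $\mathbb R^J$ of dimension at most $K$. Run the halving algorithm. If it does not reject, let $u$ be the sum of $w$ and of new value weights of size $m$, and draw profiles $x,y$ from two samples of size $n$. Accept if some $T\in\mathcal T$ satisfies

$$\hat H(T):=\sum_i\frac{\langle x_i-\Pi_Tx_i,\ y_i-\Pi_Ty_i\rangle}{u_i}<A_3\Delta.$$

**Proposition 2:** *For every $P$, the following holds with probability at least $0.9$. The test accepts if some $T\in\mathcal T$ contains all the rows of $P$. It accepts only if $\|P-P'\|_1\lesssim\sqrt\Delta$ for a matrix $P'$ whose rows all lie in one $T\in\mathcal T$.*

When $I\le J$, this test applied to the transposed table solves the whole problem.

#### 2.4.3 The Moment Test

When $I>J$, halving replaces the classes by bounded vectors in a space of bounded dimension, and it remains to count the distinct means. Let $\varphi_1,\dots,\varphi_J$ lie in the unit ball of a Euclidean space, and put $\zeta_i=\sum_j\theta_{ij}\varphi_j$.

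As in Lindsay (1989), we use the polynomial $\prod_k|\zeta-c_k|^2$, which vanishes only at the centers $c_k$. We normalize each factor, because distant centers would otherwise inflate the variance.

Draw Poisson samples $X^0,\dots,X^{2K}$ of size $n$. Let $n_i$ be the row totals of $X^0$, and put

$$x_i^s(c)=\sum_jX^s_{ij}(\varphi_j-c),\qquad B_i(c)=1+n_i+|x_i^0(c)|^2.$$

Let $M$ be a known number with $\sum_i\min(1,np_i)^{2K}\le M\le I$. The choice $M=\min(n,I)$ is always valid. Accept if there are centers $\mathbf c=(c_1,\dots,c_K)$ in the unit ball such that

$$F(\mathbf c):=\sum_i\prod_{k=1}^K\frac{\langle x_i^{2k-1}(c_k),x_i^{2k}(c_k)\rangle}{B_i(c_k)}\le A_4\sqrt M
\quad\text{and}\quad
\sum_i\frac{\min_k|x_i^0(c_k)|^4}{(1+n_i)^2}\le A_4I.\tag{3}$$

The first condition detects many small deviations from the centers, and the second limits the size of the large ones.

**Proposition 3:** *Let $K\ge2$ and $\Delta'=(I+n)\,I^{1-1/K}M^{1/(2K)}/n^2$. For every $P$, the following holds with probability at least $0.95$. The test accepts if the $\zeta_i$ take at most $K$ values. It accepts only if some centers satisfy*

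$$\sum_ip_i\min_k|\zeta_i-c_k|\lesssim\sqrt{\Delta'}.$$

*Here the constants depend on $K$ and on the dimension of the space.*

## 3 The Noise and Mixture Patterns

Boullé (2005) evaluates grouping methods on two artificial patterns. The noise pattern has one group, and the mixture pattern has eight groups and four classes. In both, the values are equiprobable.

On noise, the count of Theorem 2(a) returns one group with probability at least $1-\delta$, whatever the frequencies. For mixtures, Table 1 gives the orders obtained from Theorems 1 and 3.

| Hypothesis tested | Equiprobable values | Arbitrary frequencies |
|---|---|---|
| at most 2 groups | $I^{3/4}$ | $I^{6/7}$ |
| at most 3 groups | $I^{5/6}$ | $I^{10/11}$ |
| at most 7 groups | $I^{13/14}$ | $I^{26/27}$ |

*Table 1. Order of the sample complexity for fixed $J$ and fixed small $\varepsilon$*

Counting the groups thus requires no minimal average frequency. As $I$ grows, an average of order $I^{-1/14}$ instances per value suffices to certify that the mixture pattern has at least eight groups. At that size, the proportion of observed values tends to zero, so no method can recover the partition. This statement is asymptotic, and we make no claim about the sample sizes used in Boullé's experiments.

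The number of classes matters only when it is large. For fixed $\varepsilon$ and arbitrary frequencies, any $J\le I^{1-3/(4K-1)}$ gives the same order as two classes.

## 4 Conclusion

For every fixed $K$, we have determined up to constant factors how many instances are needed to test whether the values of a categorical attribute form $K$ groups. Verifying that the table has low rank costs no more than an independence test. Verifying that its structure is a partition adds two terms, which come from moments of order $2K$.

The constants are not optimized, and we have not studied running times. Two questions remain open: the optimal dependence on a growing $K$, and the cost of tests that must also accept approximate groupings.

## Appendix A

We first give four lemmas. We then prove the three propositions, the upper bounds and the lower bounds.

### A.1 Preliminary Lemmas

**Lemma 1:** *If the rows of a real matrix $P'$ lie on $K$ lines through the origin, then $d_K(P)\le2\|P-P'\|_1$.*

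**Proof:** Write $P'_i=t_ib_k$, where $b_k$ spans the line of row $i$ and $\|b_k\|_1=1$. Let $c_k$ be the vector of absolute values of $b_k$. Since $P_i\ge0$, we have $\|P_i-|t_i|c_k\|_1\le\|P_i-P_i'\|_1$. Summing the coordinates gives the same bound for $|p_i-|t_i||$. Hence $\|P_i-p_ic_k\|_1\le2\|P_i-P'_i\|_1$. ∎

**Lemma 2:** *Let $\dim S\le D$ and $\eta>0$. One can add nonnegative weights of total $\eta$ to $\nu$ so that $|\Pi_Se_j|^2\le D/\eta$ for all $j$.*

**Proof:** Assume $S\ne\{0\}$. Let $a_j^\top$ be the rows of a matrix whose columns form a basis of $S$, and put $\Gamma(\nu')=\sum_ja_ja_j^\top/\nu'_j$. For the weights $\nu'$,

$$|\Pi_Se_j|^2=\frac{a_j^\top\Gamma^{-1}a_j}{\nu_j'^2}=-\frac{\partial\log\det\Gamma}{\partial\nu'_j},\qquad\sum_j\nu'_j|\Pi_Se_j|^2=\dim S.$$

Minimize $\log\det\Gamma$ over the admissible $\nu'$. At a minimizer, every $j$ with $\nu'_j>\nu_j$ attains $\beta=\max_j|\Pi_Se_j|^2$. Therefore $\beta\eta=\sum_j(\nu'_j-\nu_j)|\Pi_Se_j|^2\le D$. ∎

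**Lemma 3:** *Let $u$ be value weights of size $m\le I$. Then*

$$\mathbb E\sum_iu_i\le2,\qquad \mathbb E\,u_i^{-1}\le I\min\Big(1,\frac1{mp_i}\Big),\qquad u_i^{-2}\le Iu_i^{-1}.$$

*Moreover, let $W\subset\mathbb R^I$ be a fixed subspace, and let $\ell_i$ be the diagonal entries of the Euclidean projection onto $\operatorname{diag}(u^{-1/2})W$. Then*

$$\mathbb E\sum_i\ell_i\,p_i/u_i\le2I\dim W/m.$$

**Proof:** The first and third bounds are immediate. If $a$ is Poisson with mean $\mu$, then

$$\mathbb E\frac{\mu\,g(a)}{1+a}=\mathbb E\big[g(a-1)\mathbf 1_{a\ge1}\big].$$

Taking $g=1$ gives the second bound.

Next, $\ell_i$ is the supremum of $(v_i^2/u_i)/\sum_l(v_l^2/u_l)$ over nonzero $v\in W$. Replacing $a_i\ge1$ by $a_i-1$ at most doubles $1/u_i$, and so at most doubles $\ell_i$. Applying the identity with the other counts fixed gives $\mathbb E[\ell_i\,mp_i/(1+a_i)]\le2\mathbb E\ell_i$. We conclude with $\sum_i\ell_i=\dim W$. ∎

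**Lemma 4:** *Fix $S$, $\nu$ and $u$, with $|\Pi_Se_j|^2\le\beta$ for all $j$. The profiles of a sample of size $n$ are independent, with covariances $C_i/n$, where*

$$\operatorname{tr}C_i\le\beta p_i,\qquad\|C_i\|_F^2\le\beta|P_i|^2.$$

*Put $V^2=\sum_i\|C_i\|_F^2/(nu_i)^2$. For a fixed $R\subset S$, with probability at least $1-\delta$,*

$$|\hat\rho(R)-\rho(R)|\le\rho(R)/2+2V/\delta.$$

**Proof:** We have $C_i=\sum_jP_{ij}\,\Pi_Se_j\otimes\Pi_Se_j$, which gives the trace bound. In the orthonormal basis $(\sqrt{\nu_j}e_j)$, we have $C_i=\Pi_S\operatorname{diag}(P_{ij}/\nu_j)\Pi_S$. Dropping the last projection gives

$$\|C_i\|_F^2\le\sum_j(P_{ij}/\nu_j)^2\,\nu_j|\Pi_Se_j|^2\le\beta|P_i|^2.$$

The variance of $\langle\Pi_Rx_i,\Pi_Ry_i\rangle$ is at most $\|C_i\|_F^2/n^2+2|\Pi_RP_i|^2\|C_i\|_F/n$. Since $\|C_i\|_F/(nu_i)\le V$, we get $\operatorname{Var}\hat\rho\le V^2+2V\rho$. This is at most $\delta(\rho/2+2V/\delta)^2$, and Chebyshev's inequality applies. ∎

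### A.2 Proof of Proposition 1

We use a bounded number of applications of the Markov and Chebyshev inequalities at each stage, conditionally on the past. Each has failure probability $\delta$ in the initialization and $\delta\eta_t$ in round $t$. A small absolute constant $\delta$ makes the total at most $0.05$. We work on the event where all these bounds hold. In particular, by Lemma 3,

$$\sum_j\nu_j\lesssim1,\qquad\sum_iu_i^{(t)}\lesssim1/\eta_t,$$

and hence $\sum_iw_i\lesssim1$.

*Initialization.* The matrix $(P_{ij}/\sqrt{p_iq_j})$ has operator norm at most $1$, by the Cauchy–Schwarz inequality. If $\operatorname{rank}P\le K$, it follows that $\sum_{ij}P_{ij}^2/(p_iq_j)\le K$. Lemma 3, applied to the rows and to the columns, gives $\mathbb E\hat\rho(S)\le KI/m$. Here $\hat\rho(S)\ge0$, so Markov's inequality shows that the algorithm does not reject for $A_1$ large enough.

Now let $P$ be arbitrary, and suppose that the initialization does not reject. With the initial class weights, we claim that

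$$Q:=m\sum_i\frac{|P_i|^2}{1+mp_i}\lesssim1.\tag{4}$$

Lemma 4 applies with $\beta=J$ and $V^2\le IJ\rho/n^2$, where $\rho=\rho(S)$. Thus $\rho\lesssim I/m+\sqrt{IJ\rho}/n$. As $J\le m\le n$, this gives $\rho\lesssim I/m$.

Let $\pi$ be the probability vector proportional to $|P_i|^2/(1+mp_i)$. By Jensen's inequality,

$$\rho=\frac{IQ}m\sum_i\pi_i\frac{1+mp_i}{1+a_i}\ \ge\ \frac{IQ}m\Big(\sum_i\pi_i\frac{1+a_i}{1+mp_i}\Big)^{-1}.$$

The last sum has mean $1$, so it is at most $1/\delta$. This proves (4), which remains true when the class weights increase.

*Accuracy of step 5.* Consider a round, for an arbitrary $P$. We have $\beta=D/\eta$ and $D=J\eta^{16}$, so

$$\frac{I^2D}{mn^2}=\Delta^2\eta^{16}.$$

Lemmas 3 and 4, together with $\min(1,1/(\eta\mu))\le2/(\eta(1+\mu))$, give

$$\mathbb EV^2\le\frac{D/\eta}{(\eta n)^2}\cdot\frac{2I^2Q}{\eta m}\lesssim\Delta^2\eta^{12}.$$

Hence $V^2\lesssim\Delta^2\eta^{11}$, and

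$$|\hat\rho(R')-\rho(R')|\le\rho(R')/2+C\Delta\eta^4,\tag{5}$$

where $C$ does not depend on $A_2$.

*No round rejects when $\operatorname{rank}P\le K$.* By (5), it suffices to prove that $\rho(R')\lesssim\Delta\eta^4$, and then to choose $A_2$.

We use twice the following consequence of Weyl's inequality and of $k+1-K\ge D/8$. If a matrix differs from $Z$ by a matrix of rank at most $K$, then the square of its $(k+1)$th singular value is at most $8\|Z\|_F^2/D$.

Write $x_i=z_i+\xi_i$. The $z_i$ span at most $K$ dimensions, and $\mathbb E\sum_i|\xi_i|^2\le D/(\eta^2n)$. By the definition of $R$,

$$\sum_i\langle x_i,a\rangle^2\lesssim\frac{|a|^2}{\eta^3n}\qquad\text{for all }a\in R.\tag{6}$$

Let $Z(a,b)=\sum_i\langle x_i,a\rangle\langle y_i-z_i,b\rangle/u_i$. The space $R$ depends on $x$, but not on $u$ or $y$. Let $E\subset R$ be any subspace determined by $x$. Averaging over $u$ and $y$, and using Lemmas 3 and 4 and (6), we obtain

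$$\mathbb E\|Z|_{E\times R}\|_F^2\le\sum_i|\Pi_Ex_i|^2\,\frac{I^2}{\eta mp_i}\,\frac{Dp_i}{\eta^2n}\lesssim\dim E\cdot\Delta^2\eta^{10}.$$

We apply Markov's inequality with $E=R$ and with $E=E_0:=\operatorname{span}\{\Pi_Rz_i\}$, which has dimension at most $K$. The form $\hat G-Z$ has rank at most $K$, so the first choice bounds the $(k+1)$th singular value of $\hat G$. The second choice bounds $Z$ on $E_0\times R$. Together they give

$$|\hat G(a,b)|+|Z(a,b)|\lesssim\Delta\eta^4|a||b|\qquad\text{for }a\in E_0,\ b\in R'.\tag{7}$$

Next, let $W=\{(\langle z_i,b\rangle)_i:b\in S\}$, which has dimension at most $K$. Take the matrix with rows $\xi_i/\sqrt{u_i}$, written in an orthonormal basis of $S$, and project its columns onto $\operatorname{diag}(u^{-1/2})W$. Let $\gamma$ be the squared Frobenius norm of the result. By Lemma 3 and $J\le m$,

$$\mathbb E\gamma=\mathbb E\sum_i\frac{\ell_i\operatorname{tr}C_i}{\eta nu_i}\le\frac{2KDI}{\eta^3nm}\le2K\Delta\eta^{13}.$$

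Hence $\gamma\lesssim\Delta\eta^4$.

Take a unit vector $b\in R'$, and put $a=\Pi_{E_0}b$ and $g^2=\sum_i\langle z_i,b\rangle^2/u_i$. Then $\langle z_i,a\rangle=\langle z_i,b\rangle$ for all $i$, so

$$\hat G(a,b)-Z(a,b)=g^2+\sum_i\frac{\langle\xi_i,a\rangle\langle z_i,b\rangle}{u_i}\ge g^2-g\sqrt\gamma\ge\frac{g^2-\gamma}2.$$

By (7), $g^2\lesssim\Delta\eta^4$. As a quadratic form in $b\in R'$, $g^2$ has rank at most $K$ and trace $\rho(R')$. Therefore $\rho(R')\lesssim\Delta\eta^4$, as required.

*Quality of the output.* Let $P$ be arbitrary, and suppose that no round rejects. Let $r_{it}=|\Pi_{R'}P_i|$ in round $t$. By (5), $\sum_ir_{it}^2/u_i^{(t)}\lesssim\Delta\eta_t^4$.

Removing $R'$ from $S$ adds exactly $r_{it}^2$ to $\operatorname{dist}(P_i,S)^2$, and increasing $\nu$ cannot increase this distance. Since $w_i\ge\eta_t^2u_i^{(t)}$,

$$\sum_i\frac{\operatorname{dist}(P_i,S)^2}{w_i}\le\sum_t\sum_i\frac{r_{it}^2}{\eta_t^2u_i^{(t)}}\lesssim\Delta\sum_t\eta_t^2\lesssim\Delta.\qquad∎$$

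### A.3 Proof of Proposition 2

We work on the event of Proposition 1, and assume that halving does not reject. The further bounds below are applied with a total failure probability of $0.05$.

Lemma 3 gives $\sum_iu_i\lesssim1$ and $\sum_ip_i^2/u_i^2\lesssim I^2/m$. Since $\|C_i\|_F\le\operatorname{tr}C_i\le8Kp_i$, the quantity $V$ of Lemma 4 satisfies $V\lesssim\Delta$.

Let $G=\sum_iz_i\otimes z_i/u_i$ and $\hat G=\sum_ix_i\otimes y_i/u_i$. Use an orthonormal eigenbasis of $G$ in $S$, with eigenvalues $g_a$. The entry $(a,b)$ of $\hat G-G$ is centered, and as in Lemma 4 its variance is at most $V^2+V(g_a+g_b)$.

There are fewer than $64K^2$ entries. If $\tau$ is a large enough constant multiple of $\Delta$, Chebyshev's inequality bounds all of them by

$$\frac{\sqrt{\tau(\tau+g_a+g_b)}}{16K}\le\frac{\sqrt{(g_a+\tau)(g_b+\tau)}}{16K}.$$

By the Cauchy–Schwarz inequality, $|\langle v,(\hat G-G)v\rangle|\le\frac12\langle v,(G+\tau)v\rangle$ for all $v\in S$.

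Put $H(T)=\sum_i\operatorname{dist}(z_i,T)^2/u_i$. The operator $\Pi_S(1-\Pi_T)\Pi_S$ has its eigenvalues in $[0,1]$. Summing the last inequality over its eigenvectors in $S$, weighted by these eigenvalues, gives

$$|\hat H(T)-H(T)|\le H(T)/2+4K\tau\qquad\text{for all }T.$$

If $T$ contains the rows of $P$, then $\operatorname{rank}P\le K$, so halving indeed does not reject. Moreover $\operatorname{dist}(z_i,T)\le\operatorname{dist}(P_i,S)$. By (2), $H(T)\lesssim\Delta$, and the test accepts for $A_3$ large enough.

Conversely, if the test accepts with $T$, then $H(T)\lesssim\Delta$. By (2), $\sum_i\operatorname{dist}(P_i,T)^2/u_i\lesssim\Delta$. The Cauchy–Schwarz inequality and (1) then give $\sum_i\|P_i-\Pi_TP_i\|_1\lesssim\sqrt\Delta$. ∎

### A.4 Proof of Proposition 3

We use the following maximal inequality (Pollard, 1990, Sections 4 and 7). Let $Y_i$ be independent random vectors. Let $f_{\mathbf c}$ be functions, continuous in $\mathbf c$, whose subgraphs form a class of VC dimension $v$. Then

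$$\mathbb E\sup_{\mathbf c}\Big|\sum_i\big(f_{\mathbf c}(Y_i)-\mathbb Ef_{\mathbf c}(Y_i)\big)\Big|\le C(v)\Big(\sum_i\mathbb E\sup_{\mathbf c}f_{\mathbf c}(Y_i)^2\Big)^{1/2}.\tag{8}$$

The terms of $F$ are rational functions of $\mathbf c$ with positive denominators. Their subgraphs are therefore defined by one polynomial inequality of bounded degree in a bounded number of parameters, and $v$ is bounded (Goldberg and Jerrum, 1995).

*Normalization.* Put $\lambda_i=np_i$ and $h_i(c)=\mathbb Ex_i^s(c)=\lambda_i(\zeta_i-c)$. For every $c$ in the unit ball,

$$|x_i^s(c)-h_i(c)|\le\omega_i^s:=\Big|\sum_j(X^s_{ij}-nP_{ij})\varphi_j\Big|+\Big|\sum_jX_{ij}^s-\lambda_i\Big|.$$

The coordinates of these two centered sums have all their cumulants bounded by $\lambda_i$ in absolute value. Hence each moment of $\omega_i^s/\sqrt{1+\lambda_i}$ is bounded uniformly in $\lambda_i$. Also $\mathbb E(\omega_i^s)^2\le4\lambda_i$.

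The moments of $(1+n_i)/(1+\lambda_i)$ are bounded too. So are those of its inverse, because $\mathbb E(1+n_i)^{-r}\le\min(1,r!/\lambda_i^r)$. Consequently,

$$\kappa_i=2+\frac{1+\lambda_i+2(\omega_i^0)^2}{1+n_i}+\frac{1+n_i+2(\omega_i^0)^2}{1+\lambda_i}$$

has bounded moments of every order. With $\bar B_i(c)=1+\lambda_i+|h_i(c)|^2$, we have for all $c$

$$\bar B_i(c)/\kappa_i\le B_i(c)\le\kappa_i\bar B_i(c).$$

*Fluctuations.* We have

$$|x_i^s(c)|\le\bar B_i(c)^{1/2}\Big(1+\frac{\omega_i^s}{\sqrt{1+\lambda_i}}\Big)\mathbf 1_{X_i^s\ne0}.$$

The factor after $\bar B_i(c)^{1/2}$ does not depend on $c$, and its second moment is $\lesssim\min(1,\lambda_i)$. Term $i$ of $F$ is bounded by $\kappa_i^K$ times the product of these $2K$ factors, and these $2K+1$ variables are independent. By (8),

$$\mathbb E\sup_{\mathbf c}|F(\mathbf c)-\mathbb EF(\mathbf c)|\lesssim\sqrt M.$$

Put $\hat\omega_i=\omega_i^0/\sqrt{1+n_i}$. By Markov's inequality, with probability at least $0.95$,

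$$\sup_{\mathbf c}|F-\mathbb EF|\lesssim\sqrt M,\qquad\sum_i\hat\omega_i^4\lesssim I,\qquad\sum_in_i\lesssim n.\tag{9}$$

We work on this event.

*Mean.* By independence,

$$\mathbb EF(\mathbf c)=\sum_i\prod_k|h_i(c_k)|^2\ \mathbb E\prod_kB_i(c_k)^{-1}.$$

If the centers include all the $\zeta_i$, this mean is zero and $\min_k|x_i^0(c_k)|\le\omega_i^0$. Then (9) implies (3) for $A_4$ large enough, and the test accepts.

For general centers, put $t_i=\min_k|h_i(c_k)|/\sqrt{1+\lambda_i}$. Since $\mathbb E\kappa_i^{-K}\ge(\mathbb E\kappa_i)^{-K}\gtrsim1$,

$$\mathbb EF(\mathbf c)\gtrsim\sum_i\Big(\frac{t_i^2}{1+t_i^2}\Big)^K\gtrsim\sum_i\min(1,t_i)^{2K}.$$

*Consequence of acceptance.* Suppose that $\mathbf c$ satisfies (3). By (9), $\sum_i\min(1,t_i)^{2K}\lesssim\sqrt M$.

For the values with $t_i\le1$, the Cauchy–Schwarz and Hölder inequalities give

$$\Big(\sum_{t_i\le1}\min_k|h_i(c_k)|\Big)^2\le(I+n)\sum_{t_i\le1}t_i^2\lesssim(I+n)\,I\Big(\frac{\sqrt M}I\Big)^{1/K}=n^2\Delta'.$$

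The number of other values is $\lesssim\sqrt M$. Put $\hat t_i=\min_k|x_i^0(c_k)|/\sqrt{1+n_i}$. Then $\min_k|h_i(c_k)|\le\sqrt{1+n_i}\,(\hat t_i+\hat\omega_i)$, and $\sum_i(\hat t_i+\hat\omega_i)^4\lesssim I$ by (3) and (9). Two applications of the Cauchy–Schwarz inequality give

$$\Big(\sum_{t_i>1}\min_k|h_i(c_k)|\Big)^2\lesssim(I+n)\big(I\sqrt M\big)^{1/2}=(I+n)\,I\Big(\frac{\sqrt M}I\Big)^{1/2}\le n^2\Delta',$$

because $K\ge2$ and $\sqrt M\le I$. Adding the two sums and dividing by $n$ completes the proof. ∎

### A.5 Upper Bounds

Our tests use a Poisson number of instances, with mean $\lesssim n$. By Markov's inequality, a fixed number $\lesssim n$ of instances can replace it, at a cost of $0.01$ in probability. Below, $L\ge1$ is a large constant.

If $J\le I$ and $n\ge LN_0$, then $J\le m$ and

$$\Delta\le\frac{\sqrt{IJ}}n+\frac{I\sqrt J}{n^{3/2}}\le\frac{2\varepsilon^2}L.\tag{10}$$

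Since $N_0$ is symmetric in $I$ and $J$, the same holds for the transposed table when $I\le J$.

**Proof of Theorem 4:** Transpose the table if necessary, so that $J\le I$. Apply Proposition 2 and (10) to the family of all subspaces of dimension at most $K$. ∎

**Proof of the upper bound of Theorem 1:** Take $n=LN$.

Suppose first that $I\le J$. Apply Proposition 2 to the transposed table, with the family of subspaces of $\mathbb R^I$ spanned by at most $K$ vectors with disjoint supports. If $K^*\le K$, the columns of $P$ lie in the span of the restrictions of $p$ to the groups, so the test accepts. Conversely, a matrix whose columns lie in a member of the family has its rows on $K$ lines. By Lemma 1 and (10), acceptance implies $d_K(P)\lesssim\varepsilon/\sqrt L$.

Suppose now that $I>J$. Run the halving algorithm, then the moment test in $S$ with $\varphi_j=\Pi_Se_j/\sqrt{8K}$ and $M=\min(n,I)$. If $K^*\le K$, the vectors $\zeta_i=\Pi_S\theta_i/\sqrt{8K}$ take at most $K$ values, so both stages accept.

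If $n\ge I$, then $\Delta'\le2I^{1-1/(2K)}/n$. If $n<I$, then $\Delta'\le2I^{2-1/K}/n^{2-1/(2K)}$. The definitions of $N_1$ and $N_2$ give $\Delta'\le2\varepsilon^2/L$ in both cases.

On acceptance, take the centers of Proposition 3 and put $P'_i=\sqrt{8K}\,p_ic_k$, where $c_k$ is the center nearest to $\zeta_i$. By (1) and (2),

$$\|P-P'\|_1\lesssim\sum_i\operatorname{dist}(P_i,S)+\sum_ip_i\min_k|\zeta_i-c_k|\lesssim\sqrt\Delta+\sqrt{\Delta'}.$$

Lemma 1 again gives $d_K(P)\lesssim\varepsilon/\sqrt L$.

In both cases, acceptance implies $d_K(P)<\varepsilon$ for $L$ large enough. The total failure probability is at most $0.11$. ∎

**Proof of Theorem 2(a):** Run the tests for $k=1,\dots,K$ groups. For $k=1$, use Theorem 4 and Lemma 1. Reduce each error probability to $\delta/K$ by majority vote. Let $\hat K$ be the first accepted $k$, or $K+1$ if there is none. The conclusions hold when no test fails.

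For the cost, observe that

$$\frac{N_1}I=\Big(\frac{\varepsilon^{-4K}}I\Big)^{1/(2K)},\qquad\frac{N_2}I=\Big(\frac{\varepsilon^{-4K}}I\Big)^{1/(4K-1)}=\frac{(\varepsilon I)^{-1/(4K-1)}}\varepsilon.\tag{11}$$

The term $N_1$ increases with $K$. So does $N_2$ when $\varepsilon I\ge1$, and otherwise $N_2\le N_1$. Each test thus costs $\lesssim N$ instances before repetition. ∎

**Proof of the upper bound of Theorem 3:** Apply Proposition 3 with $\varphi_j=e_j$ in Euclidean $\mathbb R^J$, $n=LN_1$ and $M=I\min(1,n/I)^{2K}$. Then $\Delta'\le2I^{1-1/(2K)}/n=2\varepsilon^2/L$, and Lemma 1 concludes. ∎

### A.6 Lower Bounds

The construction combines moment matching, which is classical for mixtures (see Wu and Yang, 2020), with masking by frequent values, as used by Diakonikolas and Kane (2016).

**Proof of Theorem 2(b):** We use two classes and leave the others empty. Let $l$ be uniform on $\{0,\dots,2K-1\}$, and put

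$$U_0=\cos\frac{(2l+1)\pi}{2K},\qquad U_1=\cos\frac{l\pi}K.$$

These variables are symmetric. They have $K$ and $K+1$ atoms respectively, each of probability at least $1/(2K)$. Their moments agree up to order $2K-1$, because the average of a trigonometric polynomial of degree less than $2K$ over $2K$ equally spaced angles is its constant term.

Suppose that a test succeeds with $s\ge1$ instances. Put $n=100s$, $\lambda=n/I$ and $\alpha=C\varepsilon$, where $C$ is a large constant depending on $K$. We choose $\varepsilon_K$ so that $\alpha\le1/2$.

Under hypothesis $h\in\{0,1\}$, each value independently receives an intensity and a class distribution $\big(\frac{1+\alpha U}2,\frac{1-\alpha U}2\big)$. We consider two constructions.

- (A) The intensity is $\lambda$, and $U$ is distributed as $U_h$.
- (B) Here $\lambda\le1/2$. With probability $1-\lambda$, proceed as in (A). Otherwise the intensity is $1$, and $U$ is distributed as $U_0$ under hypothesis 0 and as $U_1$ under hypothesis 1, in a modified construction described below.

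We treat (A) first, and then specify (B) fully. In both, $p_i$ is proportional to the intensity, and the two class counts of a value are independent Poisson variables whose means are the intensity times the class probabilities.

*Reduction to one value.* Let $\Lambda\ge n$ be the total intensity. Suppose that, with probability at least $0.98$, the table is $\varepsilon$-separated with $K+h$ groups. By Chebyshev's inequality, the Poisson table contains at least $s$ instances with probability at least $0.98$, and $s$ of them drawn at random are independent draws from $P$. The test then distinguishes the hypotheses with error at most $1/3+0.04$ under each. Their total variation distance thus exceeds $1/4$.

Let $\chi^2$ be the chi-square divergence between the two laws of the counts of one value. The total variation distance is at most $\frac12\sqrt{(1+\chi^2)^I-1}$, so

$$I\chi^2\ge1/5.\tag{12}$$

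*A generating function.* Let $\mu$ be the law of two independent Poisson counts $(a,b)$ with mean $\lambda/2$. At intensity $\lambda$ and $U=v$, the likelihood ratio with respect to $\mu$ is $L_v=(1+\alpha v)^a(1-\alpha v)^b$. For $r>0$,

$$\mathbb E_\mu[L_vL_{v'}r^{a+b}]=\exp\big(\lambda(r-1)+r\lambda\alpha^2vv'\big).$$

Let $\bar L_h$ be the average of $L_v$ over $v\sim U_h$. If $r\lambda\alpha^2\le2$, expanding the exponential gives

$$\Psi(r):=\mathbb E_\mu[(\bar L_1-\bar L_0)^2r^{a+b}]=e^{\lambda(r-1)}\sum_{j\ge2K}\frac{(r\lambda\alpha^2)^j}{j!}(\mathbb EU_1^j-\mathbb EU_0^j)^2\lesssim e^{\lambda(r-1)}(r\lambda\alpha^2)^{2K}.\tag{13}$$

Put $r_0=(1-\alpha^2)^{-1/2}\le1+\alpha^2$. By symmetry and the inequality of arithmetic and geometric means, $\bar L_0\ge r_0^{-(a+b)}$.

*Construction (A).* The values are equiprobable. For $I\ge I_K$, with probability at least $0.99$, each atom of $U_h$ is drawn by at least $I/(8K)$ values. The table then has $K+h$ groups, with probabilities $\gtrsim1$ and mutual distances $\gtrsim\alpha$. Any $K+h-1$ centers leave one group at distance $\gtrsim\alpha$ from all of them. The table is therefore $\varepsilon$-separated for $C$ large enough.

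If $\lambda\alpha^2>1$, then $n\gtrsim N_1$ directly. Otherwise $\chi^2\le\Psi(r_0)\lesssim(\lambda\alpha^2)^{2K}$, and (12) gives $n\gtrsim N_1$.

*Construction (B).* By (11), we may assume $\varepsilon^{-4K}\le I$, since otherwise $N_2\le N_1$. Then $N_2\le I$, so we may also assume $\lambda\le1/2$.

The masking values must have the same law under both hypotheses. We obtain this by modifying $U_0$ and $U_1$ on these values only: both are replaced by the constant $v_0$, where $v_0$ is one fixed atom of $U_0$. Under hypothesis 0, the table still has $K$ groups. Under hypothesis 1, it has the $K+1$ groups of $U_1$ and one masking group.

We have $\mathbb E\Lambda\le2n$, so $\Lambda\le200n$ with probability at least $0.99$. The argument used for (A) then shows that, with probability at least $0.98$, the table is $\varepsilon$-separated with $K$ groups under hypothesis 0, and has at most $K+2$ groups and $d_K(P)\ge\varepsilon$ under hypothesis 1. Inequality (12) holds for any test that distinguishes these two situations.

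Under hypothesis 0, the masking values alone give the counts $(a,b)$ a probability of at least

$$\lambda\,\frac{e^{-1}4^{-(a+b)}}{a!\,b!}\ \ge\ \frac\lambda e\,(2\lambda)^{-(a+b)}\mu(a,b).$$

They cancel in the difference of the two laws. By (13),

$$\chi^2\le\frac e\lambda\Psi(2\lambda)\lesssim\lambda^{4K-1}\alpha^{4K}.$$

Then (12) gives $n^{4K-1}\gtrsim I^{4K-2}\varepsilon^{-4K}$, that is, $n\gtrsim N_2$. ∎

**Remark (restriction on Theorem 2(b)):** The masking values form a group of their own under hypothesis 1. The proof above therefore establishes a narrower statement than the one announced in Section 2.3, and Theorem 2(b), with the sentence introducing it, must be read as follows.

- The bound $N_1$ holds for $K$ against $K+1$ groups, with equiprobable values, as stated.
- The bound $N_2$ is proved for $\varepsilon$-separated tables with $K$ groups against tables with **at most $K+2$** groups and $d_K(P)\ge\varepsilon$. We do not claim it for exactly $K+1$ groups.

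Theorems 1, 2(a), 3 and 4 are unaffected. The lower bound of Theorem 3 is the first item. Theorem 1 uses only the two items above, since Definition 2 allows any table with $d_K(P)\ge\varepsilon$.

**Proof of the lower bound of Theorem 1:** For $I\ge I_K$, constructions (A) and (B) give $n^*\gtrsim N_1+N_2$. For $I<I_K$, these two terms are $\lesssim N_0$. It remains to prove that $n^*\gtrsim N_0$.

We use the lower bound of Diakonikolas and Kane (2016). For tables with at least two rows and two columns, and for $\varepsilon$ below an absolute constant, distinguishing product distributions from those at $\ell_1$ distance at least $\varepsilon$ from every product distribution requires at least a constant multiple of $N_0$ instances.

Let $P^\circ$ be a table with $I-K+1\ge\max(2,I/K)$ values and $J$ classes. We simulate a table $P$ with $I$ values as follows.

- With probability $1/2$, draw an instance of $P^\circ$. Keep its class with probability $1/(2K)$, and otherwise replace it by class 1.
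- With probability $1/2$, draw uniformly one of $K-1$ new values $l=1,\dots,K-1$. Give it class 2 with probability $l/K$, and class 1 otherwise.

If $P^\circ$ is a product distribution, then $K^*(P)\le K$. In general, the class distributions of the old values are within $1/K$ of each other, and at least $1/K$ away from those of the new values. The new ones are at least $2/K$ apart.

Take any $K$ centers. If some new value has no center within $1/(2K)$, the error is at least $1/(4K^2)$. Otherwise $K-1$ distinct centers are within $1/(2K)$ of new values, and thus at least $1/(2K)$ away from every old value. Let $i_0$ be the old value nearest to the remaining center $c$. For each old value $i$,

$$\|\theta_i-\theta_{i_0}\|_1\le\min\big(2\|\theta_i-c\|_1,\ 1/K\big)\le2\min_k\|\theta_i-c_k\|_1.$$

It follows that

$$d_K(P)\ge\min\Big(\frac1{4K^2},\ \frac{d_1(P^\circ)}{8K}\Big).$$

Finally, $d_1(P^\circ)$ is at least the $\ell_1$ distance from $P^\circ$ to the product distributions. For $\varepsilon\le\varepsilon_K$, a test for $K$ groups at distance $\varepsilon$ therefore gives an independence test at distance $8K\varepsilon$, with no more instances. Hence $n^*\gtrsim N_0$. ∎
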